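# A SIMPLE ALGORITHM WITHOUT ELIMINATION FOR LINEAR FEASIBILITY WITH TWO VARIABLES PER INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum and Naor showed that a system of $m$ rational linear inequalities in $n\le m$ variables, with at most two variables in each inequality, can be solved or found infeasible in $O(mn^2\log m)$ arithmetic operations. We give a short, self-contained proof of this theorem. It uses neither Fourier–Motzkin elimination nor Shostak's characterization of feasibility. The algorithm runs Bellman–Ford propagation with one unknown value at a time, and keeps its labels when it moves to the next unknown. Every round either finds the unknown or makes a new label exact, so $4n$ rounds suffice in total. The algorithm is deterministic and strongly polynomial, and it stores only $O(m)$ numbers.

**Key words.** linear programming, two variables per inequality, parametric search

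**AMS subject classifications.** 05C85, 68Q25, 90C05

## 1. Introduction.

We consider the problem of finding a real solution to $m$ linear inequalities in $n$ variables, or deciding that there is none, when no inequality involves more than two variables. We take $m\ge\max(n,2)$, as is customary. Time is measured in arithmetic operations and comparisons, and space in numbers stored.

Shostak [13] characterized the feasibility of such a system by the paths and cycles of an associated graph. Building on this, Aspvall and Shiloach [1] gave a polynomial algorithm, whose core is an $O(mn)$ test that locates a given value relative to the feasible range of a variable. Megiddo [10] ran bound propagation with a symbolic value, resolving each round by a binary search among breakpoints. With $O(n)$ rounds for each variable, this takes $O(mn^3\log m)$ time. Cohen and Megiddo [3] lowered the bound to $O(mn^2(\log m+\log^2 n))$. Hochbaum and Naor [8, Thm. 2.2] reached $O(mn^2\log m)$ by using the test to prune the inequalities produced by Fourier–Motzkin elimination. The later treatments of their method in [2] and [6] retain both the elimination and the theory of paths and cycles. A Newton-type algorithm [4] avoids elimination, but takes $O(m^2n^2)$ time.

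The work closest to ours is that of Karczmarz [9], who returned to Megiddo's method. He observed that a cycle of length $k$ in Shostak's characterization requires only $O(k)$ symbolic rounds, started at just one of its vertices. Finding such vertices by random sampling, he obtained expected time $O(mn^2\log m)$ in linear space, as well as faster randomized algorithms. He also noted that the deterministic algorithms of [3] and [8] use $\Theta(n^2+m)$ space.

We prove the theorem of Hochbaum and Naor by showing that Megiddo's symbolic rounds need not be restarted for each variable. If the labels are carried from one variable to the next, then every round can be charged to a variable, and there are only $O(n)$ rounds altogether. The algorithm need not know which variable is charged. The proof has two main steps:

- a test that compares a given value with a coordinate of the greatest solution (Lemma 2.2);
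- the fact that a round which does not find the unknown value makes a new label exact (Lemma 3.1).

Both follow from one observation: a vector that is not below the greatest solution does not become feasible when joined with it (Lemma 2.1).

Compared with [8], there are no new inequalities, no envelopes maintained under insertion, and no back-substitution. The test, which [8] quotes from [1], is proved here in full. Compared with [9], there is no sampling and no appeal to Shostak's theorem. To our knowledge, this is also the first deterministic algorithm with this running time and linear space. The integer programming results of [8] are not considered here.

The contribution is the charging argument and the short derivation; the other ingredients are known. The reduction to monotone inequalities comes from [5] and [7], and the lattice property appears in [14]. Procedure 2.1 is a version of the test of [1], for which Restrepo and Williamson [11] gave a linear-space counterpart. The binary search on a symbolic round is Megiddo's [10]. The use of a large bound to handle unbounded variables follows [8].

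## 2. Propagating bounds over monotone inequalities.

In this section we put the system in a form in which every inequality bounds one variable from below by an increasing function of one variable. We then show how to compare a given number with a coordinate of the greatest solution.

**2.1. The graph and its greatest solution.** Scale the inequalities so that all data are integers, of absolute value at most $A\ge1$, and let $M=(3A)^n$. A feasible system has a solution in $[-M,M]^n$. Indeed, a minimal face of a nonempty polyhedron is the solution set of some of its inequalities taken as equations [12, Thm. 8.4]. By Cramer's rule, this face has a point whose nonzero coordinates are quotients of integer determinants of order at most $n$, with at most three nonzero entries per row. Such a determinant is at most $M$ in absolute value.

Let $V=\{\pm1,\dots,\pm n\}$ and $N=2n$, and write $x_{-i}=-x_i$. An inequality without variables is checked directly. Any other can be written as $ax_u+bx_w\le c$ with $a,b>0$ and $u,w\in V$, where $u=w$ if it has only one variable. We introduce $N$ independent variables $y_u$, $u\in V$, and replace this inequality by

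$$y_{-w}\ge\frac{ay_u-c}{b},\qquad y_{-u}\ge\frac{by_w-c}{a}.\tag{1}$$

We also impose $-M\le y_u\le M$ for every $u$, in the form

$$y_u\ge\frac{y_u-M}{2},\qquad y_u\ge 2y_u-M.\tag{2}$$

A solution $x\in[-M,M]^n$ of the given system yields the solution $y_u=x_u$ of the new one. Conversely, if $y$ satisfies (1), then $a(y_u-y_{-u})+b(y_w-y_{-w})\le2c$, so $x_i=(y_i-y_{-i})/2$ solves the given system. It therefore suffices to solve (1)–(2).

Each of these $O(m)$ inequalities has the form $y_w\ge f_e(y_u)$, where $f_e$ is affine with positive slope. We regard it as an arc $e=(u,w)$ on the vertex set $V$; loops and parallel arcs are allowed. For a vector $z\in\mathbb R^V$ of *labels*, one Bellman–Ford *pass* computes the vector $Tz$ given by

$$(Tz)_w=\max\Bigl\{z_w,\ \max_{e=(u,w)}f_e(z_u)\Bigr\}.$$

Thus $Tz\ge z$, with equality exactly when $z$ is feasible. Let $\vee$ denote the componentwise maximum. Since every $f_e$ is increasing,

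$$T(y\vee z)=Ty\vee Tz.$$

Hence the feasible set is closed under $\vee$. It is also compact. If it is nonempty, it therefore has a greatest element $y^*$, the join of $N$ feasible vectors that each maximize one coordinate.

*We assume that the system is feasible until the proof of Theorem 3.2.*

LEMMA 2.1. *Let $z\in\mathbb R^V$.*

(i) *If $z\le y^*$, then $Tz\le y^*$.*

(ii) *If $z\not\le y^*$, then $(Tz)_w>\max\{z_w,y^*_w\}$ for some $w$.*

*Proof.* We have $T(z\vee y^*)=Tz\vee y^*$. In case (i), the left side is $Ty^*=y^*$. In case (ii), the vector $z\vee y^*$ is infeasible, because $y^*$ is the greatest solution. So $Tz\vee y^*$ exceeds $z\vee y^*$ in some coordinate $w$, and this $w$ has the stated property. □

**2.2. Locating a value.** The *gain* of a cycle is the product of the slopes of its arcs.

PROCEDURE 2.1. *Given $v\in V$ and a number $\lambda$, start with the label $\lambda$ at $v$ and $-M$ elsewhere, and perform $N$ passes. Whenever the label of a vertex rises, record an arc that attains the new label as the parent arc of that vertex, replacing any earlier one. Reject $\lambda$ if and only if the final parent arcs contain a cycle of gain greater than $1$.*

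Each vertex has at most one parent arc, so these cycles are disjoint, and they and their gains can be found in $O(N)$ time. The procedure thus takes $O(mn)$ time and $O(m)$ space.

LEMMA 2.2. *Procedure* 2.1 *rejects $\lambda$ if and only if $\lambda>y^*_v$.*

*Proof.* Let $z$ be the final vector, and call $u$ *high* if $z_u>y^*_u$. Labels never fall, so a parent arc $e=(u,w)$ satisfies $z_w\le f_e(z_u)$. This inequality is strict if $u$ rose during or after the pass in which $w$ last rose. Moreover, the parent $u$ of a high vertex $w$ is high, since

$$f_e(z_u)\ge z_w>y^*_w\ge f_e(y^*_u).$$

Consider a cycle of parent arcs. Let $u$ be a vertex on it whose last rise is latest, and let $f$ be the composition of the arc functions around the cycle from $u$ to $u$. The inequality on the first arc is strict, so $f(z_u)>z_u$. Feasibility gives $f(y^*_u)\le y^*_u$. The affine function $f(s)-s$ is therefore larger at $z_u$ than at $y^*_u$. It follows that *the gain of the cycle exceeds $1$ if and only if $u$ is high.*

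If $\lambda\le y^*_v$, then no vertex is high by Lemma 2.1(i), and $\lambda$ is not rejected.

If $\lambda>y^*_v$, apply Lemma 2.1(ii) to the labels just before the last pass. It gives a high vertex $w$ that rises in pass $N$. An arc can raise its head in pass $i>1$ only if its tail rose in pass $i-1$. By induction, for each $k<N$ the $k$th ancestor of $w$ rose in pass $N-k$ or later, and so has a parent. We can thus follow $N$ parent arcs back from $w$, and some vertex repeats. All vertices of the resulting cycle are high, so $\lambda$ is rejected. □

To distinguish $\lambda=y^*_v$ from $\lambda<y^*_v$, we run the procedure a second time, on $\lambda+\varepsilon$. Its labels have the form $\alpha+\beta\varepsilon$, and comparing the pairs $(\alpha,\beta)$ lexicographically reproduces the run for all sufficiently small $\varepsilon>0$. Hence $O(mn)$ time suffices to decide whether $\lambda$ is less than, equal to, or greater than $y^*_v$.

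## 3. Computing the greatest solution in a linear number of rounds.

The algorithm has one *phase* for each $v\in V$, in which it seeks the number $t=y^*_v$. It gives $v$ a symbolic label $s$ and performs passes as if $s$ were equal to $t$. The labels are now affine functions $z_w(s)$. Although $t$ is unknown, §2.2 lets us compare it with any number.

Before the first phase, every label is the constant $-M$. *Labels are not reset between phases.* The phase of $v$ is as follows.

1. Replace the label of $v$ by the function $z_v(s)=s$.
2. For every $w$, compute the piecewise linear function $h_w(s)=(Tz(s))_w$. Sort the breakpoints of all these functions into one list.
3. Locate $t$ in the list by binary search.

   (a) If $t$ is a breakpoint, replace every label $z_w$ by the constant $z_w(t)$, and end the phase.

   (b) Otherwise, $t$ lies in an open interval, possibly unbounded, that contains no breakpoint. Replace every $z_w$ by the affine function that agrees with $h_w$ on this interval, and return to step 2.

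One execution of steps 2 and 3 is called a *round*. Each $h_w$ is the upper envelope of a set of lines, and there are $O(m)$ lines in all. Sorting each set by slope and scanning it with a stack yields the envelopes in $O(m\log m)$ total time. There are $O(m)$ breakpoints, so step 3 calls Procedure 2.1 $O(\log m)$ times. A round therefore takes $O(mn\log m)$ time and $O(m)$ space.

It remains to count the rounds. We use the following invariant.

INVARIANT 3.1. *In the phase of $v$, after step* 1 *and after each step* 3b, *we have $z(t)\le y^*$, and $z_v(s)\ge s$ for all $s$ near $t$.*

To verify it, note that the first phase starts with constant labels that are at most $y^*$. For any phase that starts this way, step 1 establishes the invariant. Step 3b replaces $z(s)$ by $Tz(s)\ge z(s)$ for all $s$ near $t$, and so preserves the invariant by Lemma 2.1(i). Step 3a then passes constant labels that are at most $y^*$ to the next phase.

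Call the label of $w$ *exact* if $z_w(t)=y^*_w$. No step lowers any of the numbers $z_w(t)$. Neither does the change of $t$ between phases, since the labels are then constant. Thus an exact label remains exact for the rest of the algorithm.

LEMMA 3.1. *Every execution of step* 3b *makes at least one inexact label exact.*

*Proof.* Let $z$ and $z'$ be the labels before and after the step, so that $z'(s)=Tz(s)$ for $s$ on both sides of $t$. For $s$ slightly greater than $t$ we have $z_v(s)\ge s>y^*_v$. By Lemma 2.1(ii), some $w$ satisfies

$$z'_w(s)>\max\{z_w(s),\,y^*_w\}.$$

There are finitely many vertices, so a single $w$ satisfies this for values of $s$ arbitrarily close to $t$. In the limit $z'_w(t)\ge y^*_w$, so the new label is exact by the invariant.

The affine function $z'_w-z_w$ is nonnegative on both sides of $t$ and is not identically zero. It is therefore positive at $t$. Hence $z_w(t)<z'_w(t)=y^*_w$, and the old label was not exact. □

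For example, take the inequalities $y_2\ge2y_1$ and $y_1\ge y_2-1$, together with (2) for a large $M$. The greatest solution is $(1,2)$. In the phase of $y_1$, the first round produces the label $z_2(s)=2s$, which is exact although the algorithm cannot yet tell. In the second round, $h_1(s)=\max\{s,2s-1\}$ near $1$, and the search finds the breakpoint $t=1$.

THEOREM 3.2. *Given $m\ge\max(n,2)$ rational linear inequalities in $n$ variables, with at most two variables in each, a deterministic algorithm finds a solution or reports that none exists in $O(mn^2\log m)$ time and $O(m)$ space. All numbers computed have bit length polynomial in that of the input.*

*Proof.* Suppose that the system is feasible. By Lemma 3.1, at most $N$ rounds end in step 3b. At most $N$ end in step 3a, one in each phase. So all phases are completed within $2N=4n$ rounds. The label of $v$ is exact from step 1 of its phase onward, so the final vector is $y^*$. By §2.1, it yields a solution of the given system.

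Every step can also be executed on an infeasible system, although the answers of Procedure 2.1 then have no meaning. We therefore allow at most $2N$ rounds in all cases. If the phases are not completed by then, or if the final vector violates (1)–(2), we report infeasibility. This answer is correct by the previous paragraph. Since each round costs $O(mn\log m)$, the total time is $O(mn^2\log m)$, and the space is $O(m)$.

Finally, consider the bit lengths. Every line in step 2 is a composition of at most $2N$ arc functions, applied to $s$, to $-M$, or to a breakpoint accepted in an earlier step 3a. In the last two cases the line is constant. Of two lines that cross, at most one is constant. Their crossing point is thus obtained from at most one previously accepted breakpoint, by an affine map whose coefficients have polynomial length. Each phase therefore adds only a polynomial number of bits to the longest accepted breakpoint, and there are $N$ phases. Procedure 2.1 applies at most $N$ further arc functions to a breakpoint or to $-M$, and multiplies at most $N$ slopes per cycle. Hence all numbers have polynomial length. □

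REMARK 3.1. *Apart from the bit lengths, rationality was used only to choose $M$. For real data, treat $M$ as a sufficiently large symbol. Slopes do not depend on $M$, and all other quantities have the form $\alpha+\beta M+\gamma\varepsilon$ and are compared lexicographically by $(\beta,\alpha,\gamma)$. The output is affine in $M$ and feasible for all large $M$, so a suitable value of $M$ can be read off from the $m$ inequalities. The time and space bounds are unchanged.*
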